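```latex
\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Af}{A_{\mathrm{full}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Size-Independent Bounds for Minimal-Rank Augmentation of
Saddle-Point Systems on Planar Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the leading block $A$ of a saddle-point matrix has nullity $k$, the ideal
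preconditioner of Bradley and Greif requires an augmentation of rank exactly $k$.
We ask whether $k$ constraint rows can provide it without a loss of conditioning
that grows with the problem size. For matrices that couple only neighboring points
of a two-dimensional grid, we prove that some $k$ rows give a block that is
spectrally equivalent to the fully augmented one. The constant is very large, but
depends only on the number of unknowns per grid point and on a condition number
formed from the fully augmented block and the smallest positive eigenvalue of $A$.
The corresponding statement fails for complex Hermitian matrices in three
dimensions and for real symmetric matrices in five.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let
\[
\sK=\begin{bmatrix} A & B^*\\ B & 0\end{bmatrix}
\]
be an invertible real or complex saddle-point matrix, in which the $n\times n$
block $A$ is Hermitian positive semidefinite with nullity $k$, and the $m\times n$
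block $B$ has rank $m<n$. Invertibility means that $B$ is injective on $\ker(A)$.

If $W\succeq0$ is a weight matrix for which $A_W=A+B^*WB$ is positive definite,
one can use the preconditioner of Golub, Greif, and Varah \cite{ggv},
\[
\sM=\begin{bmatrix} A_W & 0\\ 0 & BA_W^{-1}B^*\end{bmatrix}.
\]
Bradley and Greif \cite{bg} showed, in the real case, that $\sM^{-1}\sK$ has at
most four distinct eigenvalues when $W$ has the smallest possible rank, $k$. Their
implementation uses diagonal weights with entries 0 and 1, which preserve sparsity.
The leading block is then
\[
A(S)=A+B_S^*B_S,
\]
where $B_S$ consists of the rows of $B$ indexed by a set $S$. They find that a
small set of rows can leave $A(S)$ ill-conditioned. In that case they take more
rows, up to the full augmentation $\Af=A+B^*B$, and so give up the guarantee of
four eigenvalues.

We ask whether this conflict is inherent. \emph{Are there always exactly $k$ rows
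for which $A(S)$ is as well conditioned as $\Af$, up to a factor that does not grow
with the size of the problem?}

One restriction is immediate. Let $\mu_{\min}^+$ be the smallest positive
eigenvalue of $A$, and set
\[
\gamma=\min\{\mu_{\min}^+,\lambda_{\min}(\Af)\},\qquad \kappa=\|\Af\|/\gamma .
\]
By interlacing and monotonicity, every weight $0\preceq W\preceq I$ of rank $k$
satisfies
\begin{equation}
\label{eq:ceiling}
\lambda_{\min}(A_W)\le\gamma .
\end{equation}
We therefore allow the factor to depend on $\kappa$. The answer then turns on the
geometry of the sparsity pattern. We call $\sK$ \emph{$(d,q)$-local} if its $n+m$
unknowns can be placed at points $p_i\in\Z^d$, at most $q$ to a point, so that
$\sK_{ij}=0$ whenever $\|p_i-p_j\|_\infty>1$. A fixed stencil on a quasi-uniform
mesh is of this type once nearby nodes are grouped together.

Choosing $S$ is a subset selection problem. It reduces to finding a
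well-conditioned $k\times k$ submatrix $Z_S$ of an $m\times k$ matrix $Z$ with
orthonormal columns. A submatrix of maximal volume has
$\|Z_S^{-1}\|^2\le k(m-k)+1$ \cite{gtz,hp}. The optimal bound for real $Z$ is
conjectured to be $m$ \cite{gtz}, which has been proved for $k=2$ \cite{sp}. The
closest result to our setting is that of Xie and Xu \cite{xx}, who allow a fixed
block; for the minimal number of rows their bound also grows with $m$, as any bound
for general matrices must. Bounds that depend only on $m/k$ and $\varepsilon$ are
known if $(1+\varepsilon)k$ rows may be taken \cite{ab,bcl}, but the rank is then
no longer minimal. In two dimensions, localized bases for the range of a projector
have been obtained from almost commuting matrices \cite{hl}. Such bases consist of
linear combinations of the columns of the projector, and do not provide a set $S$.

{\bf Contribution of this paper.}
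We prove that every $(2,q)$-local matrix $\sK$ has a set $S$ of exactly $k$ rows
with
\[
A(S)\preceq \Af\preceq\Lambda\,A(S),
\]
where $\Lambda$ depends only on $q$ and $\kappa$ (Theorem~\ref{thm:main}). We
assume no periodicity, no regularity of the domain, and no sparse basis of
$\ker(A)$. We also show that no such $\Lambda$ exists for complex matrices when
$d\ge3$, or for real matrices when $d\ge5$ (Theorem~\ref{thm:counter}). For complex
matrices the question is thus settled in every dimension; the real cases $d=3,4$
remain open. The positive result is an existence theorem. Its constant is very
large, and we do not offer a practical algorithm.

{\bf Outline.} Section~\ref{sec:background} restates the problem in terms of a
subspace and collects probabilistic tools. The planar theorem is proved in
Section~\ref{sec:planar}. Section~\ref{sec:examples} contains examples, including
those in higher dimensions, and Section~\ref{sec:conclusions} lists open questions.

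\section{Mathematical background}
\label{sec:background}
We write $r_{ij}=\|p_i-p_j\|_\infty$ and identify a set of grid points with the
indices placed there. A real function $h$ on the indices is identified with the
diagonal matrix $\diag(h_i)$, and $\chi_U$ is the indicator of $U$. We often use
the Schur test in the following form: a matrix with entries bounded by
$e^{-cr_{ij}}$ has norm at most $C$, and at most $Ce^{-cR/2}$ if its entries vanish
for $r_{ij}<R$. Here $C$ depends only on $c$, $q$ and $d$.

\subsection{Reduction to a subspace}
The space $\sY=B\ker(A)$ has dimension $k$. It is enough to choose coordinates that
determine its vectors stably.

\begin{lemma}
\label{lem:reduce}
If $\tau\ge1$ and $\|y\|\le\tau\|y_S\|$ for all $y\in\sY$, then
$\Af\preceq5\kappa\tau^2A(S)$.
\end{lemma}

\begin{proof}
Write $x=u+v$ with $u\in\ker(A)$ and $v\perp\ker(A)$, and let $a=(x^*Ax)^{1/2}$.
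In the norm induced by $\Af$ we have $\|B_Sv\|\le\|v\|_{\Af}\le\sqrt\kappa\,a$ and
\[
\|u\|_{\Af}=\|Bu\|\le\tau\|B_Su\|\le\tau(\|B_Sx\|+\sqrt\kappa\,a).
\]
Hence $\|x\|_{\Af}^2\le\tau^2(\|B_Sx\|+2\sqrt\kappa\,a)^2
\le\tau^2(1+4\kappa)\,x^*A(S)x$.
\end{proof}

We need only two properties of $\sY$. The first follows from the standard argument
of Combes and Thomas \cite{ct}. The second uses the exact zeros of $\sK$.

\begin{lemma}
\label{lem:props}
Let $\sK$ be $(2,q)$-local and let $P$ be the orthogonal projector onto $\sY$.
There are $C_0,\mu>0$, depending only on $q$ and $\kappa$, such that:
\begin{enumerate}
\item[\rm(P1)] $|P_{ij}|\le C_0e^{-\mu r_{ij}}$ for all $i,j$;
\item[\rm(P2)] for every axis-parallel rectangle $\sR$ of $\ell_1\times\ell_2$ grid
points, the vectors of $\sY$ supported in $\sR$ and those supported outside $\sR$
together span a subspace of codimension at most $C_0(\ell_1+\ell_2)$ in $\sY$.
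\end{enumerate}
\end{lemma}

\begin{proof}
Scale $A$ and $B^*B$ by a common factor so that $\|\Af\|=1$. Let $M$ be Hermitian,
with exponentially decaying entries and spectrum in $\{0\}\cup[1/\kappa,1]$. Fix
$i$ and put $\psi_j=\nu r_{ij}$. For small $\nu>0$, the Schur test gives
$\|e^{\psi}Me^{-\psi}-M\|\le1/(4\kappa)$. Thus
$\|e^{\psi}(\zeta I-M)^{-1}e^{-\psi}\|\le4\kappa$ on the circle
$|\zeta|=1/(2\kappa)$. Integration over this circle shows that the orthogonal
projector onto $\ker(M)$ has entries at most $2e^{-\nu r_{ij}}$ in modulus. Apply
this to $M=A$, and call the resulting projector $P_A$. Then apply it to
$M=BP_AB^*$, which has range $\sY$ and the same nonzero eigenvalues as
$P_A\Af P_A$. This proves (P1).

At most $6(\ell_1+\ell_2)$ grid points lie within distance 1 of both $\sR$ and its
complement. If $u\in\ker(A)$ vanishes at these points, then
$A\chi_\sR u=\chi_\sR Au=0$ and $\chi_\sR Bu=B\chi_\sR u\in\sY$. So $Bu$ is a sum
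of two vectors of the required kinds, which proves (P2).
\end{proof}

\subsection{Determinantal sampling}
We recall some facts from \cite{lyons}. For each Hermitian matrix
$0\preceq K\preceq I$ there is a unique law $\PP_K$ of a random index set $S$ such
that $\PP_K(F\subseteq S)=\det K_{FF}$ for all $F$. The set $S\cap U$ has law
$\PP_{K_{UU}}$, and the complement of $S$ has law $\PP_{I-K}$. If $U,U'$ are
disjoint and $K_{UU'}=0$, then $S\cap U$ and $S\cap U'$ are independent. If
$K=ZZ^*$ and $Z$ has $k$ orthonormal columns, then $|S|=k$, and $S$ has probability
$|\det Z_S|^2$. This last case is known as volume sampling.

\begin{lemma}
\label{lem:tv}
Let $0\preceq K,K'\preceq I$ have order $n_0$, with $\|K-K'\|\le\varepsilon\le1$.
Then the probabilities of any event under $\PP_K$ and $\PP_{K'}$ differ by at most
$\sqrt{2n_0\varepsilon}$.
\end{lemma}

\begin{proof}
Let $V$ be obtained by stacking $K^{1/2}$ on $(I-K)^{1/2}$, and define $V'$
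likewise. These matrices have orthonormal columns, and volume sampling restricted
to their first $n_0$ rows gives $\PP_K$ and $\PP_{K'}$. For positive semidefinite
matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ \cite[Theorem X.1.1]{bhatia}. Hence
$\|V-V'\|^2\le2\varepsilon$, so $\operatorname{Re}(x^*V^*V'x)\ge1-\varepsilon$ for
unit vectors $x$. By the Cauchy--Binet formula,
\[
\rho:=\sum_F|\det V_F|\,|\det V'_F|\ge|\det(V^*V')|\ge(1-\varepsilon)^{n_0}.
\]
The Cauchy--Schwarz inequality now gives
\[
\tfrac12\sum_F\bigl||\det V_F|^2-|\det V'_F|^2\bigr|
\le\sqrt{1-\rho^2}\le\sqrt{2n_0\varepsilon}. \qedhere
\]
\end{proof}

We also use the Lov\'asz local lemma \cite[Corollary 5.1.2]{as}. Suppose that each
of finitely many events has probability at most $p$ and is mutually independent of
all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability
none of them occurs.

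\section{Row selection on planar grids}
\label{sec:planar}
In this section the indices $1,\dots,m$ are placed at points
$p_i=(\xi_i,\eta_i)\in\Z^2$, at most $q$ to a point, and $\sY$ is any
$k$-dimensional subspace with properties (P1) and (P2). The cases $k=0$ and $k=m$
are trivial, so the proofs assume $0<k<m$. The letters $c,C,C_1,C_2$ denote
positive constants that depend only on $q$, $C_0$ and $\mu$; the first two may
change from line to line.

\subsection{Derivation of the approach}
Let $\Pi=ZZ^*$ be an orthogonal projector, where $Z$ has $k$ orthonormal columns,
and draw $S$ from $\PP_\Pi$. The \emph{interpolation matrix} $G$ is the $m\times m$
matrix whose columns in $S$ form $ZZ_S^{-1}$ and whose other columns vanish. It
satisfies $Gy=y$ for $y\in\range(\Pi)$, so our goal is to bound $\|G\|$.

The next estimate adapts the method of McBryan and Spencer \cite{ms} for planar spin
systems. Sums like the one in its proof also occur in \cite{gm}.

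\begin{lemma}
\label{lem:moment}
We have $\E|G_{ji}|^2\le1$ for all $i,j$. For $i\ne j$ and every real function
$\varphi$,
\[
\E|G_{ji}|\le\exp\Bigl(-\tfrac12|\varphi_i-\varphi_j|
+\tfrac12\sum_{a,b}|\Pi_{ab}|^2\bigl(\cosh(\varphi_a-\varphi_b)-1\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Put $v(S)=|\det Z_S|$ and $\varphi(S)=\sum_{a\in S}\varphi_a$. The diagonal entries
of $G$ are 0 or 1. For $i\ne j$, the entry $G_{ji}$ vanishes unless $S=F\cup\{i\}$
with $i,j\notin F$, and then Cramer's rule gives
$|G_{ji}|=v(F\cup\{j\})/v(F\cup\{i\})$. Thus
$\E|G_{ji}|^2\le\sum_Fv(F\cup\{j\})^2\le1$. By the Cauchy--Schwarz inequality,
\[
\E|G_{ji}|\le\sum_Fv(F\cup\{i\})\,v(F\cup\{j\})
\le e^{-|\varphi_i-\varphi_j|/2}
\bigl(\E e^{\varphi(S)}\,\E e^{-\varphi(S)}\bigr)^{1/2}.
\]
By Cauchy--Binet, the product of the two expectations is $\det X$, where
$X=(Z^*e^{\varphi}Z)(Z^*e^{-\varphi}Z)$. The eigenvalues of $X$ are positive, so
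$\det X\le e^{\tr X-k}$. Finally,
$\tr X=\sum_{a,b}|\Pi_{ab}|^2\cosh(\varphi_a-\varphi_b)$ and
$k=\sum_{a,b}|\Pi_{ab}|^2$.
\end{proof}

In the plane, a logarithmic $\varphi$ turns this lemma into a power law for
$\E|G_{ji}|$. The exponent is inversely proportional to the density of
$\sum_{a,b}|\Pi_{ab}|^2r_{ab}^2$, and for $\Pi=P$ it may be too small to be of use.
We are free, however, to replace $\sY$ by $e^h\sY$ for a bounded function $h$,
since this changes the quality of each $S$ by a bounded factor. We shall choose $h$
to make the exponent large. The local lemma will then convert decay on average into
a bound that holds on the whole grid.

\subsection{Construction of the scaling}
Let $P_h$ be the orthogonal projector onto $e^h\sY$. We define the \emph{energy} of
a real function $g$ at the index $i$ by
\[
\sE_i(g,h)=\sum_j|(P_h)_{ij}|^2(g_i-g_j)^2 .
\]
Property (P2) enters only through the next lemma, an averaging bound in the spirit
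of Wegner's estimate \cite{wegner}.

\begin{lemma}
\label{lem:average}
Let $f$ be a sum of indicators of axis-parallel rectangles whose widths and heights
add up to $b$. For every $h$,
\[
\int_{-\infty}^{\infty}\sum_i\sE_i(f,h+tf)\,dt\le C_0b .
\]
\end{lemma}

\begin{proof}
The projector $Q=P_{h+tf}$ has derivative $(I-Q)fQ+Qf(I-Q)$, so
\[
\frac{d}{dt}\tr(fQ)=2\tr(f^2Q)-2\tr(fQfQ)=\sum_i\sE_i(f,h+tf).
\]
For a rectangle $\sR$, let $k_{\rm in}$ and $k_{\rm out}$ be the dimensions of the
subspaces of $\sY$ supported in $\sR$ and outside $\sR$. Diagonal scaling preserves
supports, so $k_{\rm in}\le\tr(\chi_\sR Q)\le k-k_{\rm out}$ for all $t$. By (P2),
$\tr(fQ)$ stays in an interval of length $C_0b$.
\end{proof}

Put $\alpha=\mu/2$. For $t\ge0$, we call $h$ \emph{$t$-tame} if
$|h_i-h_j|\le t+\alpha r_{ij}$ for all $i,j$. To study $P_h$ we use the identity of
Kerzman and Stein \cite{ks}: if $E$ is idempotent and $Q$ is the orthogonal
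projector onto its range, then
\begin{equation}
\label{eq:ks}
QN=E,\qquad\text{where } N=I+E-E^*\text{ and }\|N^{-1}\|\le1 .
\end{equation}
Indeed, $QE=E$, $QE^*=Q$, and $E-E^*$ is skew-Hermitian.

\begin{lemma}
\label{lem:local}
Let $h$ and $h'$ be $t$-tame.
\begin{enumerate}
\item[\rm(i)] With $\nu=ce^{-t}$, we have
$\sum_j|(P_h)_{ij}|^2e^{2\nu r_{ij}}\le Ce^{2t}$ for all $i$.
\item[\rm(ii)] Suppose that $|g_i-g_j|$ and $|g'_i-g'_j|$ are at most $b+r_{ij}$
for all $j$, and that $h-h'$ and $g-g'$ are constant on $\{j:r_{ij}\le R\}$. Then
$|\sE_i(g,h)-\sE_i(g',h')|\le\epsilon(R)$, where $\epsilon(R)\to0$ as $R\to\infty$
and the function $\epsilon$ depends only on $t$, $b$, $q$, $C_0$, $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:ks} to $E=e^hPe^{-h}$, which satisfies
$|E_{jl}|\le C_0e^{t}e^{-\mu r_{jl}/2}$. Let $\psi_j=\nu r_{ij}$ with
$\nu\le\mu/4$. The Schur test gives $\|e^{\psi}Ee^{-\psi}\|\le Ce^t$ and
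$\|e^{\psi}Ne^{-\psi}-N\|\le C\nu e^t$. The latter is at most $1/2$ when
$\nu=ce^{-t}$ with $c$ small. Then $\|e^{\psi}N^{-1}e^{-\psi}\|\le2$, and so
$\|e^{\psi}P_he_i\|\le Ce^t$. This is (i).

For (ii), define $E'$ and $N'$ from $h'$. By \eqref{eq:ks},
\[
(P_h-P_{h'})e_i=\bigl(E-E'+P_h(N'-N)\bigr)e^{-\psi}\cdot e^{\psi}N'^{-1}e_i .
\]
The $(j,l)$ entries of $E-E'$ and $N-N'$ vanish unless $r_{ij}>R$ or $r_{il}>R$,
and in either case $e^{-\psi_l}\le e^{-\nu R}e^{\nu r_{jl}}$. Hence
$\|(P_h-P_{h'})e_i\|\le Ce^{t-\nu R}$. The parts of the two energies with
$r_{ij}\le R$ therefore differ by at most $C(b+R)^2e^{t-\nu R}$. The remaining
parts tend to zero by (i).
\end{proof}

Our scaling will jump across equally spaced horizontal lines. Given integers
$0\le a_0<w$, define a staircase function and a stripe pattern by
\begin{equation}
\label{eq:stripes}
g_i=w\Bigl\lfloor\frac{\eta_i-a_0}{w}\Bigr\rfloor,\qquad
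\chi_i=(g_i/w)\bmod2\in\{0,1\}.
\end{equation}
Both jump at the heights $a\in a_0-\frac12+w\Z$, which we call \emph{interfaces}.
Let $\theta_a$ be the indicator of the half-plane $\eta>a$.

For jumps of size $t$, Lemma~\ref{lem:local} gives a decay length of order $e^t$.
The next lemma shows that different interfaces stop interacting at the much smaller
distance $O(t)$.

\begin{lemma}
\label{lem:stripes}
There is $C_2\ge1$ with the following property. Let $h$ be $0$-tame, let $t\ge1$
and $w=\lceil C_2t\rceil$, and let $g,\chi$ be given by \eqref{eq:stripes}. If $a$
is an interface nearest to $\eta_i$, then
\[
\sE_i(g,h+t\chi)\le2w^2\,\sE_i(\theta_a,h\pm t\theta_a)+Ce^{-t},
\]
where the sign is that of the jump of $\chi$ at $a$.
\end{lemma}

\begin{proof}
Let $\chi'$ be whichever of $\theta_a$ and $1-\theta_a$ agrees with $\chi$ on the
slab $\Omega=\{|\eta-a|<w\}$. Put $Q=P_{h+t\chi}$ and
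$Q'=P_{h+t\chi'}=P_{h\pm t\theta_a}$. We apply \eqref{eq:ks} to
$E=e^{t\chi}P_he^{-t\chi}$ and $E'=e^{t\chi'}P_he^{-t\chi'}$. By
Lemma~\ref{lem:local}(i), $|(P_h)_{jl}|\le Ce^{-cr_{jl}}$. Note also that
\[
(N-I)_{jl}=2\sinh\bigl(t(\chi_j-\chi_l)\bigr)(P_h)_{jl}
\]
vanishes unless an interface separates $j$ from $l$.

Let $\Theta$ be the indicator of $\{|\eta-a|<3w/4\}$. The boundary of this slab is
at distance at least $w/4$ from every interface. Consequently the matrices
\[
N\Theta-\Theta N,\qquad (N-N')\Theta,\qquad (E-E')\Theta,\qquad
(I-\chi_\Omega)E\Theta
\]
have nonzero entries only where $r_{jl}\ge w/4$. Their norms are at most
$\delta=Ce^{t-cw}$, and we choose $C_2$ so that $\delta\le Ce^{-4t}$.

Let $v=\Theta N^{-1}e_i$. Since $\|v\|\le1$ and $\Theta e_i=e_i$, we have
$\|Nv-e_i\|\le\delta$ and $\|N'v-e_i\|\le2\delta$. Multiplication by $Q$ and $Q'$
gives $\|Ev-Qe_i\|\le\delta$ and $\|E'v-Q'e_i\|\le2\delta$. It follows that
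\[
\|Qe_i-Q'e_i\|\le4\delta,\qquad\|(I-\chi_\Omega)Qe_i\|\le2\delta .
\]
On $\Omega$ the function $g-w\theta_a$ is constant, so the indices $j\in\Omega$
contribute at most $2w^2\sE_i(\theta_a,h\pm t\theta_a)+32w^2\delta^2$ to the
energy. For $j\notin\Omega$ we have $|g_i-g_j|\le r_{ij}+w\le3r_{ij}$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:local}(i), these indices contribute
at most
\[
18\delta\Bigl(\sum_j|Q_{ij}|^2r_{ij}^4\Bigr)^{1/2}\le C\delta e^{3t}.
\]
Both error terms are at most $Ce^{-t}$.
\end{proof}

We now make the vertical energy as small as we wish, while keeping the horizontal
energy bounded. The gain comes from the divergence of $\int dt/t$, set against the
finite integral in Lemma~\ref{lem:average}.

\begin{proposition}
\label{prop:scaling}
There is $C_1$ such that the following holds for every $T\ge e$ and every even
$\ell\ge\ell_0(T,q,C_0,\mu)$. Tile $\Z^2$ by boxes of width $\ell$ and height
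$\ell^2$. There are a $T$-tame function $h$ with $0\le h\le\alpha\ell+T$ and a
function $g$ with $|g-\eta|\le4C_2T$ such that, for every box $\sB$,
\[
\sum_{i\in\sB}\bigl(\sE_i(\xi,h)+(\log T)\,\sE_i(g,h)\bigr)\le C_1\ell^3 .
\]
\end{proposition}

\begin{proof}
We write $o(1)$ for quantities that tend to zero as $\ell\to\infty$, at a rate that
depends only on $T,q,C_0,\mu$. Fix a box $\sB$, and let $f$ be the distance to its
complement in the maximum norm. Call $i\in\sB$ \emph{interior} if the square of
radius $\sqrt\ell$ about $p_i$ lies in the left or the right half of $\sB$, at
distance at least $\ell$ from the top and the bottom. On this square, $f-\xi$ or
$f+\xi$ is constant. Only $O(q\ell^{5/2})$ indices of $\sB$ are not interior.

Draw $s$ uniformly from $[0,\alpha]$ and, independently, $t$ from $[1,T]$ with
density $1/(t\log T)$. Put $w=\lceil C_2t\rceil\le2C_2t$ and draw $a_0$ uniformly
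from $\{0,\dots,w-1\}$. Let $g^\sB$ and $\chi$ be given by \eqref{eq:stripes}, and
let $h^\sB=sf+t\chi$. These functions are defined on the whole grid. We may assume
that $2C_2T\le\sqrt\ell$ and $2\sqrt\ell<\ell$.

\textbf{Step I: the horizontal energy.} The function $f$ is the sum of the
indicators of the $\ell/2$ rectangles $\{f\ge1\},\dots,\{f\ge\ell/2\}$. For fixed
$t$ and $a_0$, we apply Lemma~\ref{lem:average} in the variable $s$. This gives
\begin{equation}
\label{eq:hor}
\E\sum_i\sE_i(f,h^\sB)\le C_0\ell^3/\alpha .
\end{equation}

\textbf{Step II: the vertical energy.} For each of the fewer than $\ell^2$
half-integer heights $a$ that cross $\sB$, let $\sR_a$ be the $\ell\times\ell$
square that lies directly above height $a$ and has the same horizontal extent as
$\sB$. Put
\[
V_a(s,t)=\sum_i\sE_i(\chi_{\sR_a},sf+t\chi_{\sR_a}).
\]
By Lemma~\ref{lem:average}, $\int_{\mathbb R}V_a(s,t)\,dt\le2C_0\ell$ for each $s$.

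If $i$ is interior and $a$ is its nearest interface, then $\theta_a$ and
$\chi_{\sR_a}$ agree within distance $\sqrt\ell$ of $i$.
Lemmas~\ref{lem:stripes} and~\ref{lem:local}(ii) therefore give
\[
\sum_{i\text{ interior}}\sE_i(g^\sB,h^\sB)
\le2w^2\sum_{a\text{ interface}}\bigl(V_a(s,t)+V_a(s,-t)\bigr)
+\bigl(Ce^{-t}+o(1)\bigr)\ell^3 .
\]
Given $s$ and $t$, each half-integer is an interface with probability $1/w$. The
expectation of the first term on the right, for fixed $s$, is thus
\[
\sum_a\int_1^T\frac{2w}{t\log T}\bigl(V_a(s,t)+V_a(s,-t)\bigr)\,dt
\le\frac{8C_0C_2\ell^3}{\log T}.
\]
Since $\E e^{-t}\le1/\log T$, we obtain
\begin{equation}
\label{eq:ver}
(\log T)\,\E\sum_{i\text{ interior}}\sE_i(g^\sB,h^\sB)\le(C+o(1))\ell^3 .
\end{equation}

\textbf{Step III: assembly.} By \eqref{eq:hor} and \eqref{eq:ver}, we can fix
$s,t,a_0$ separately for each box so that
\[
\sum_{i\text{ interior}}
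\bigl(\sE_i(f,h^\sB)+(\log T)\,\sE_i(g^\sB,h^\sB)\bigr)\le(C+o(1))\ell^3 .
\]
Set $h=h^\sB$ and $g=g^\sB$ on $\sB$. The stated bounds on $h$ and $g-\eta$ hold.
If $i$ and $j$ lie in different boxes, then $h_i$ and $h_j$ both lie in
$[0,T+\alpha r_{ij}]$, so $h$ is $T$-tame. At an interior index,
Lemma~\ref{lem:local}(ii) lets us replace $f,g^\sB,h^\sB$ by $\xi,g,h$ with an
error $o(1)$. At the other indices, Lemma~\ref{lem:local}(i) bounds both energies
independently of $\ell$, so these indices contribute $o(1)\ell^3$ in total. The
result follows with $C_1=C+1$, which does not depend on $T$.
\end{proof}

\subsection{Analysis of the selection}
We fix $T\ge e$ so that $C_1/\sqrt{\log T}\le10^{-4}$, and take $h$ and $g$ from
Proposition~\ref{prop:scaling} with the smallest admissible $\ell$. Both $T$ and
$\ell$ depend only on $q,C_0,\mu$, so they may now be absorbed into constants. Put
$\Pi=P_h$. By Lemma~\ref{lem:local}(i), $|\Pi_{ij}|\le Ce^{-cr_{ij}}$.

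\begin{lemma}
\label{lem:decay}
The interpolation matrix of $\Pi$ satisfies $\E|G_{ji}|\le C(1+r_{ij})^{-6}$. The
same holds for that of $I-\Pi$.
\end{lemma}

\begin{proof}
Let $\omega=(\log T)^{1/4}$ and $z_a=(\xi_a/\omega,\ \omega g_a)\in\mathbb R^2$. By
Proposition~\ref{prop:scaling}, every box satisfies
\begin{equation}
\label{eq:small}
\sum_{a\in\sB}\sum_b|\Pi_{ab}|^2|z_a-z_b|^2\le10^{-4}\ell^3 .
\end{equation}
Regard the boxes as unions of unit squares. The map
$(\xi,\eta)\mapsto(\xi/\omega,\omega\eta)$ takes them to rectangles $\sB'$ of area
$\ell^3$ that tile the plane. There is a constant $D\ge1$ such that $|z_a-z|\le D$
whenever $a\in\sB$ and $z\in\sB'$.

Fix $i,j$, move the origin to $z_i$, and let $r=|z_j|$. We have
$1+r_{ij}\le C(1+r)$ and $\E|G_{ji}|\le1$, so we may assume that $r\ge2D$. Put
\[
\rho_a=\max\{1,|z_a|\},\qquad\varphi_a=14\log\min\{\rho_a,r\}.
\]
Suppose that $\rho_a\le\rho_b$. Then $\varphi_a=\varphi_b$ if $\rho_a\ge r$. In
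every case, $0\le\varphi_b-\varphi_a\le14\log(1+u)$ with $u=|z_a-z_b|/\rho_a$. From
$\cosh v-1\le\frac12v^2e^{|v|}$ we get
\[
\cosh(\varphi_a-\varphi_b)-1\le98u^2(1+u)^{14}\le196u^2+Cu^{16}.
\]
The double sum in Lemma~\ref{lem:moment} is therefore at most
\[
392\sum_{\rho_a<r}\rho_a^{-2}\sum_b|\Pi_{ab}|^2|z_a-z_b|^2
+C\sum_a\rho_a^{-16}\sum_b|\Pi_{ab}|^2|z_a-z_b|^{16}.
\]
The second term is at most $C$, by the exponential decay of $\Pi$. In the first
term, the boxes for which $\sB'$ meets $\{|z|\le2D\}$ contribute at most $C$. Any
other box that contributes has $\sB'\subseteq\{2D\le|z|\le2r\}$, and
$\rho_a\ge|z|/2$ for all $a\in\sB$ and $z\in\sB'$. By \eqref{eq:small}, these boxes
contribute at most
\[
392\cdot10^{-4}\int_{2D\le|z|\le2r}\frac{4\,dz}{|z|^2}
\le0.3136\,\pi\log r\le\log r .
\]
As $\varphi_j-\varphi_i=14\log r$, Lemma~\ref{lem:moment} gives
$\E|G_{ji}|\le Cr^{-13/2}$. The argument involves only the moduli of the
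off-diagonal entries of $\Pi$, so it applies to $I-\Pi$ as well.
\end{proof}

\begin{theorem}
\label{thm:subspace}
Let $\sY$ be a $k$-dimensional real or complex subspace whose coordinates are
placed in $\Z^2$, at most $q$ to a point. If {\rm(P1)} and {\rm(P2)} hold, there is
a set $S$ of exactly $k$ coordinates such that $\|y\|\le\tau\|y_S\|$ for all
$y\in\sY$, where $\tau$ depends only on $q$, $C_0$ and $\mu$.
\end{theorem}

\begin{proof}
Divide the grid into $L\times L$ squares $I_a$, $a\in\Z^2$. Let $J_a$ be the union
of $I_a$ and its eight neighbors. Define $\delta_a=c_0\|a\|_\infty^{-3}$ for
$\|a\|_\infty\ge2$ and $\delta_a=0$ otherwise, with $c_0$ chosen so that
$\sum_a\delta_a=1/2$. We call an index set $S$, of any size, \emph{good at $a$} if
\begin{equation}
\label{eq:good}
\|y_{I_a}\|^2\le2L^6\|y_{S\cap J_a}\|^2+\sum_b\delta_{a-b}\|y_{I_b}\|^2
\quad\text{for all }y\in\range(\Pi),
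\end{equation}
and if the same holds with $\Pi$ replaced by $I-\Pi$ and $S$ by its complement.
This property depends only on $S\cap J_a$.

\textbf{Step I: volume sampling is usually good at $a$.} Draw $S$ from $\PP_\Pi$.
Since $y=Gy$, the triangle inequality and the convexity of the square show that
\eqref{eq:good} holds if
\[
\|G_{I_aJ_a}\|\le L^3\quad\text{and}\quad
\|G_{I_aI_b}\|\le\delta_{a-b}\ \text{ whenever }\|a-b\|_\infty\ge2 .
\]
Lemmas~\ref{lem:moment} and~\ref{lem:decay} give
\[
\E\|G_{I_aJ_a}\|^2\le9q^2L^4,\qquad
\E\|G_{I_aI_b}\|\le CL^{-2}\|a-b\|_\infty^{-6}.
\]
By Markov's inequality and a sum over $b$, \eqref{eq:good} fails with probability
at most $CL^{-2}$. The complement of $S$ has law $\PP_{I-\Pi}$, so the same bound
holds for the second condition.

\textbf{Step II: some set is good everywhere.} Let $\Pi'$ be obtained from $\Pi$ by
setting to zero the entries with $r_{ij}>L$, and let
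$\varepsilon=\|\Pi-\Pi'\|\le Ce^{-cL}$. The matrix
\[
K=(\Pi'+\varepsilon I)/(1+2\varepsilon)
\]
satisfies $0\preceq K\preceq I$ and $\|K-\Pi\|\le2\varepsilon$. We apply
Lemma~\ref{lem:tv} to the principal submatrices on $J_a$. For large $L$, a set
drawn from $\PP_K$ then fails to be good at $a$ with probability at most
$CL^{-2}+6L\sqrt{q\varepsilon}$. Fix $L$ so that this is below $1/150$. Since
$K_{ij}=0$ for $r_{ij}>L$, failure at $a$ is mutually independent of the failures
at all $b$ with $\|a-b\|_\infty\ge4$. This leaves 48 other events. Only finitely
many squares contain indices, so the local lemma provides a set $S$ that is good at
every $a$.

\textbf{Step III: conclusion.} Summing \eqref{eq:good} over $a$ gives
$\|y\|^2\le18L^6\|y_S\|^2+\frac12\|y\|^2$. Thus $\|y\|\le6L^3\|y_S\|$ on
$\range(\Pi)$, which forces $|S|\ge k$. In the same way, the condition on the
complement forces $m-|S|\ge m-k$. Hence $|S|=k$. Finally, $\range(\Pi)=e^h\sY$ with
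$0\le h\le\alpha\ell+T$, so we may take $\tau=6L^3e^{\alpha\ell+T}$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\sK$ be an invertible real or complex $(2,q)$-local saddle-point matrix, as in
Section~\ref{sec:intro}, whose leading block has nullity $k$. There is a set $S$ of
exactly $k$ rows of $B$ such that
\[
A(S)\preceq\Af\preceq\Lambda A(S),\qquad
B\Af^{-1}B^*\preceq BA(S)^{-1}B^*\preceq\Lambda\,B\Af^{-1}B^*,
\]
where $\Lambda$ depends only on $q$ and $\kappa$. In particular,
$\gamma/\Lambda\le\lambda_{\min}(A(S))\le\gamma$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:props}, Theorem~\ref{thm:subspace} applies to $\sY=B\ker(A)$.
Lemma~\ref{lem:reduce} gives the first pair of inequalities with
$\Lambda=5\kappa\tau^2$, and inversion gives the second. The last statement follows
from the first pair and \eqref{eq:ceiling}.
\end{proof}

\paragraph{Remark 1} For real $\sK$, the weight $W=\chi_S$ meets the hypotheses of
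\cite{bg}. The resulting preconditioner leaves at most four distinct eigenvalues,
has a sparse leading block, and is spectrally equivalent to the fully augmented
preconditioner. By \eqref{eq:ceiling}, no weight $0\preceq W\preceq I$ of rank $k$,
however dense, improves the smallest eigenvalue of the leading block by more than
the factor $\Lambda$.

\section{Examples}
\label{sec:examples}
The first example shows that a classical selection rule does not achieve
Theorem~\ref{thm:main}. The second shows that on grids of higher dimension there
may be no good selection at all.

\subsection{Selection by maximal volume}
Let $D$ be the $k\times k$ matrix with 1 on the diagonal and $-1$ on the
subdiagonal, and put
\[
Y=\begin{bmatrix}2D\\ I_k\end{bmatrix},\qquad
B=\begin{bmatrix}Y& I_{2k}\end{bmatrix},\qquad A=\diag(0_k,I_{2k}).
\]
This problem is $(1,5)$-local and has $\kappa$ bounded independently of $k$. For
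$|S|=k$ we have $\det A(S)=(\det Y_S)^2$. All minors of $D$ are $0$ or $\pm1$, so
the volume is maximized only by the first $k$ rows. For that choice, the vector
$x=(1,2,\dots,k,0,\dots,0)^T$ gives $\lambda_{\min}(A(S))\le12/k^2$. The last $k$
rows, in contrast, give a condition number that is independent of $k$.

\subsection{Grids of higher dimension}

\subsubsection*{Problem statement}
A nonzero Chern number is a well-known obstruction to localized bases; see
\cite{lt}. We show that, with one additional dimension, this obstruction can be
placed in the exact null space of a sparse leading block.

Let $d\in\{2,4\}$, and let $\Gamma_1,\dots,\Gamma_{d+1}$ be anticommuting Hermitian
unitary matrices of order $2^{d/2}$. Let $H$ be the nearest-neighbor operator on
$\Z^d$ with symbol
\[
\frac17\Bigl(\sum_{a=1}^d\sin\phi_a\,\Gamma_a
+\Bigl(d-1+\sum_{a=1}^d\cos\phi_a\Bigr)\Gamma_{d+1}\Bigr).
\]
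The square of the symbol is the scalar
$\frac1{49}\bigl(1+2\sum_{a<b}(1+\cos\phi_a)(1+\cos\phi_b)\bigr)$, so
$I/49\preceq H^2\preceq I$. Let $Q$ be the projector onto the negative spectral
subspace of $H$. Its top Chern number is $\pm1$ \cite[Section 2.2.4]{psb}.

Fix $p_0\notin\Z^d$, and let $F$ multiply by $(p-p_0)/|p-p_0|$ at the point $p$. We
read this unit vector as a complex number if $d=2$, and as a matrix in $SU(2)$
acting on an auxiliary factor $\mathbb C^2$ if $d=4$. For an orthogonal projector
$R$ whose commutator with $F$ is compact, let $\ind(R)$ be the Fredholm index of
$RFR+I-R$. Prodan, Leung, and Bellissard \cite[Proposition 1 and Theorem 2]{plb}
show that $Q$ is such a projector and that $\ind(Q)$ is its Chern number, up to
orientation. Thus $\ind(Q)\ne0$.

When $d=4$ we can make $H$ real. The conjugate $\overline F$ is similar to $F$ by a
constant unitary matrix on the auxiliary factor, so $\ind(\overline Q)=\ind(Q)$. We
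replace $H$ by
\[
\begin{bmatrix}\operatorname{Re}H&-\operatorname{Im}H\\
\operatorname{Im}H&\operatorname{Re}H\end{bmatrix},
\]
which a constant unitary change of basis at each point takes to
$H\oplus\overline H$. The new projector $Q$ has index $\pm2$.

\subsubsection*{Failure of every selection}

\begin{theorem}
\label{thm:counter}
There are $q$ and $\kappa_0$ with the following property. For every $\Lambda\ge1$
there is an invertible complex $(3,q)$-local saddle-point matrix with
$\kappa\le\k" "0$ for which no set $S$ of $k$ rows satisfies
$\Af\preceq\Lambda A(S)$. The same holds for real $(5,q)$-local matrices.
\end{theorem}

\begin{proof}
Take $d=2$ in the complex case and $d=4$ in the real case. Let $H_N$ and $Q_N$ be
the analogues of $H$ and $Q$ on the torus $(\Z/N\Z)^d$. Put $X=I-H_N^2$ and
$\vartheta=(48/49)^{1/2}$, so that $0\preceq X\preceq\vartheta^2I$.

The Taylor coefficients of $(1-\lambda)^{-1/2}$ lie in $(0,1]$. Truncate the series
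at degree $M$, and correct it by Lagrange interpolation at the finitely many
eigenvalues of $X$. For fixed $N$, the coefficients of the correction tend to zero
as $M\to\infty$. So there are $M$ and real numbers $|c_j|\le2$ with
\[
H_N\sum_{j=0}^Mc_jX^j=H_N(H_N^2)^{-1/2}=I-2Q_N .
\]
Let $x=(u_0,\dots,u_M,v_0,\dots,v_M)$, where each component is a vector on the
torus, and put $v_{M+1}=0$. Let $\varrho(x)$ be the vector of residuals
\[
u_j-\vartheta u_{j-1}\quad(1\le j\le M),\qquad
v_j-c_ju_j-\vartheta^{-1}Xv_{j+1}\quad(0\le j\le M).
\]
We define $A$ and $B$ by
\[
x^*Ax=\|\varrho(x)\|^2+\|u_0+H_Nv_0\|^2,\qquad Bx=u_0 .
\]
Use $j$ as an additional coordinate, and fold each torus coordinate by
$p\mapsto\min\{p,N-p\}$. After grouping points into cubes of side 4, the matrix
$\sK$ is $(d+1,q)$-local with $q$ independent of $N$.

The two recurrences have multipliers of norm at most $\vartheta<1$. Hence
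$x\mapsto(u_0,\varrho(x))$ is a bijection, and both it and its inverse are bounded
independently of $N$ and $M$. If $\varrho(x)=0$, then $v_0=\sum_jc_jX^ju_0$.
Therefore $u_0+H_Nv_0=2(I-Q_N)u_0+O(\|\varrho(x)\|)$, and $x^*Ax$ is uniformly
comparable to $\|\varrho(x)\|^2+\|(I-Q_N)u_0\|^2$. It follows that
$B\ker(A)=\range(Q_N)$, that $x^*Ax$ is uniformly comparable to the squared
distance from $x$ to $\ker(A)$, and that $x^*\Af x$ is uniformly comparable to
$\|x\|^2$. Thus $\sK$ is invertible and $\kappa$ is bounded.

Suppose that, for one $\Lambda$ and every $N$, some set $S_N$ of $k$ rows satisfies
$\Af\preceq\Lambda A(S_N)$. Restriction to $\ker(A)$ gives
$\|y\|^2\le\Lambda\|y_{S_N}\|^2$ on $\range(Q_N)$. The projectors $Q_N$ and
$\chi_{S_N}$ have equal rank, so
\[
\|Q_N-\chi_{S_N}\|=\|(I-\chi_{S_N})Q_N\|\le\sqrt{1-1/\Lambda}.
\]
The entries of $Q_N$ are Riemann sums for those of $Q$. Along a subsequence, the
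indicators $\chi_{S_N}$ converge pointwise to an indicator $\chi_S$ on the infinite
grid. Passing to the limit in each finite principal submatrix, we find that
$\|Q-\chi_S\|<1$.

For $0\le s\le1$, the operator $(1-s)Q+s\chi_S$ is at distance less than $1/2$ from
an orthogonal projector, so $1/2$ is not in its spectrum. Its spectral projectors
for $(1/2,\infty)$ form a norm-continuous path from $Q$ to $\chi_S$, and they all
have compact commutators with $F$. The index is constant along this path. But
$\chi_S$ commutes with $F$, so $\ind(\chi_S)=0\ne\ind(Q)$, a contradiction.
\end{proof}

\paragraph{Remark 2} The complex projectors $Q_N$, folded into the plane, satisfy
(P1) with uniform constants. So (P2) cannot be dropped from
Theorem~\ref{thm:subspace} in the complex case. For periodic planar matrices, Chen,
Mazaheri, Seidel, and Tang \cite{cmst} proved that an isolated, exactly flat band of
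a finite-range operator has Chern number zero. Their result is the closest
precedent we know for the role that exact sparsity plays in Section~\ref{sec:planar}.

\section{Concluding remarks}
\label{sec:conclusions}
For saddle-point matrices that are local on a planar grid, the minimal rank required
in \cite{bg} is compatible with both sparsity and size-independent conditioning, as
long as $q$ and $\kappa$ stay bounded. Diagonal weights with entries 0 and 1
suffice. For complex matrices, two is the largest dimension in which this is true.

Three questions remain. The first is the real case in dimensions three and four.
The second is the dependence of $\Lambda$ on $\kappa$. Our parameters are chosen as
nested exponentials, so the proof gives no useful information when $\kappa$ grows
under mesh refinement, as it does for unscaled differential operators; we do not
know whether a polynomial bound holds. The third is to find a practical algorithm
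that selects the rows.

\end{document}
```

Typographical correction: in the statement of Theorem 12, `$\kappa\le\k" "0$` should read `$\kappa\le\kappa_0$`.
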